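# Exact Rates for the Alignment Error of Multiscale Tangent Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tangent distance method aligns two images by linearizing the transformation manifold of one of them, usually after Gaussian smoothing at some scale $\rho$. Vural and Frossard gave the rate $O(1)$ for the error caused by nonlinearity, and $O(\nu\rho)$ or $O((\nu+1)\rho)$ for the error caused by noise of level $\nu$. We determine the exact worst-case order of both errors for every closed connected group of planar affine maps containing the translations, and for every exponentially decaying pattern of nonzero integral for which the method is defined. For generic patterns and spatially localized noise, we remove the factor $\rho$ for translations, rigid motions and similarities. Matching lower bounds show that the earlier rates fail in general. In particular, the noiseless error of affine registration grows at least like $\rho^2$ for every such pattern. For generic nonnegative patterns, this growth disappears if the reference is transformed before it is filtered. We deduce convergence guarantees that are uniform in the filter sizes.

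*Keywords.* Image registration, tangent distance, Gaussian smoothing, image moments, performance analysis.

## 1 Introduction

Registering a target image against a reference amounts to finding the transformed copy of the reference that is closest to the target. These copies form a manifold. The tangent distance method [2], like the Lucas–Kanade method [3], replaces this manifold by a tangent plane and solves a linear least squares problem. To handle large motions, both images are first smoothed [4]. The choice of the filter size $\rho$ then depends on how smoothing affects the error of one step.

For general transformation models, the only rates known to us are those of Vural and Frossard [1, Theorem 2]. They bound the alignment error by a nonlinearity term $\hat E_1$ plus a noise term $\hat E_2$, and state that

$$\hat E_1=O\big(1+(1+\rho^2)^{-1/2}\big),\qquad \hat E_2=O\big(\nu(1+\rho^2)^{1/2}\big).\tag{1}$$

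Here $\nu$ is the $L^2$-norm of the noise, and it is replaced by $\nu+1$ if the model changes scale. Their derivation assigns one decay rate to all eigenvalues of the metric tensor. However, a heavily smoothed image is close to a round Gaussian. Deformations, translations and rotations act on it at different orders in $1/\rho$, and we analyze them separately.

We first prove upper bounds in terms of two integers, computed from the moments of the pattern. **For translations, rigid motions and similarities of a generic pattern, the error stays bounded as $\rho\to\infty$ whenever the noise has a finite second absolute moment.** These are the three models tested in [1], and the condition covers all noise supported in an image frame. This improves (1) by a factor $\rho$. We also bound the distance to the true parameters, which [1] does not estimate.

Next, we show that **both exponents are attained, for every pattern and every model considered.** It follows that (1) is false in its stated generality. For rigid motions, the noiseless error can grow like any even power of $\rho$. For the full affine group, it always grows at least quadratically. We show that exchanging the order of filtering and transformation repairs the affine case for generic nonnegative patterns.

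Finally, we study the iterated method. **For rigid motions of a generic pattern and small noise, three initial angles suffice, whatever the true rotation is.**

Section 2 fixes the setting. Section 3 states the error bounds, and Section 4 treats convergence. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2 Registration of Filtered Images with Tangent Distance

Let $p\in L^2(\mathbb R^2)$ be real, with $\int p\ne0$ and $\int|p(X)|e^{c\|X\|}dX<\infty$ for some $c>0$. No smoothness is assumed. We normalize $\int p=1$ and place the origin at the centroid, so that $\int Xp(X)\,dX=0$.

Let $H$ be a closed connected subgroup of $GL(2,\mathbb R)$ with Lie algebra $\mathfrak h$. The transformation model is the group $G$ of maps $g=(A,t):X\mapsto AX+t$, with $A\in H$ and $t\in\mathbb R^2$.

The parameter domain $\Lambda\subset\mathbb R^d$, $d=\dim G$, is a compact convex neighborhood of $0$. The parametrization $\lambda\mapsto g_\lambda\in G$ is a smooth local diffeomorphism near $\Lambda$, with $g_0=\mathrm{id}$. We call it *standard* if $\lambda=(\lambda',t)$ and $g_\lambda=(A(\lambda'),t)$. For pure translations we always take $\lambda=t$.

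Put $\phi(X)=\pi^{-1}e^{-\|X\|^2}$, and let $\hat u=\rho^{-2}\phi(\cdot/\rho)*u$ be the filtered version of $u$. As in [1], write $p_\lambda=p\circ g_\lambda^{-1}$ and $\hat p_\lambda=\hat p\circ g_\lambda^{-1}$. The target is $q=p_{\lambda_o}+n$, with $\lambda_o\in\Lambda$ and $n\in L^2$. We measure the noise by

$$\nu=\|n\|,\qquad \nu_j=\int|n(X)|(1+\|X\|)^j\,dX\in[0,\infty].$$

Let $\Pi_\lambda h\in\mathbb R^d$ be the coefficient vector of the orthogonal projection of $h$ onto the span of the tangent vectors $\partial_i\hat p_\lambda$. The tangent distance estimate from a reference point $\lambda_r\in\Lambda$ is

$$\hat\lambda_e=\lambda_r+\Pi_{\lambda_r}(\hat q-\hat p_{\lambda_r}).$$

Let $\hat\lambda_o$ minimize $\|\hat q-\hat p_\lambda\|$ over $\Lambda$. As in [1], it is assumed to be an interior point whenever it is used. Then $\hat\lambda_e-\hat\lambda_o=e_1+e_2$, where

$$e_1=\Pi_{\lambda_r}(\hat p_{\hat\lambda_o}-\hat p_{\lambda_r})-(\hat\lambda_o-\lambda_r),\qquad e_2=\Pi_{\lambda_r}(\hat q-\hat p_{\hat\lambda_o}).$$

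The terms $\hat E_1,\hat E_2$ of [1] are upper bounds for $\|e_1\|,\|e_2\|$. We also write

$$\delta=\|\hat\lambda_o-\lambda_r\|,\qquad s=\|\hat\lambda_o-\lambda_o\|,\qquad \sigma=\operatorname{dist}(A_o,H\cap SO(2)),$$

where $A_o$ is the linear part of $g_{\lambda_o}$. All three are bounded independently of $\rho$, and $\sigma=0$ for rigid motions.

## 3 Analysis of the Alignment Error

### 3.1 The exponents of a pattern

Let $c_{ab}=\int(x+iy)^a(x-iy)^b\,p\,dx\,dy$ be the complex moments of $p$. Taking minima over the pairs $a>b\ge0$ with $c_{ab}\neq0$, define

$$k=\min(a+b),\qquad \ell=\min a,\qquad \ell'=\min\max(a,b+2).$$

Since $c_{10}=0$, we have $2\le\ell\le\ell'\le k<2\ell$.

Define the cumulant forms $\kappa_j$, homogeneous of degree $j$, by $\log\int p(X)e^{\xi\cdot X}dX=\sum_{j\ge2}\kappa_j(\xi)$. Write $\kappa_2=\frac12\xi^T\Sigma\xi$. Let $k^*$ be the least $j\ge3$ for which one of the following holds:

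- $\kappa_j$ is not radial;
- $j\ge5$, $\kappa_{j-2}\ne0$, and $\kappa_2$ is not radial.

Let $J$ be the rotation by $\pi/2$. If $J\in\mathfrak h$, then $\mathfrak h$ is invariant under $[J,\cdot]$. This map annihilates $I$ and $J$, and acts irreducibly on the traceless symmetric matrices. Hence exactly four groups have $J\in\mathfrak h$, and the following table covers every $H\ne\{I\}$. It defines the exponents $\alpha$ and $\beta$.

| Model | $\alpha$ | $\beta$ | Generic $(\alpha,\beta)$ |
|---|---|---|---|
| $J\notin\mathfrak h$ (scalings, shears, etc.) | $0$ | $1$ | $(0,1)$ |
| Rigid motions | $2(k-\ell')$ | $k$ | $(0,2)$ |
| Similarities | $2(k-\ell)$ | $k$ | $(0,2)$ |
| $H=SL(2)$ or $GL^+(2)$ | $2\lfloor k^*/2\rfloor$ | $k^*$ | $(2,3)$ |

There is one exception. If $H=SL(2)$, $k^*$ is even, and the orthogonality relation (10) of Appendix A holds, we set $\alpha=k^*-2$.

"Generic" means $c_{20}\ne0$ in the two middle rows and $\kappa_3\ne0$ in the last row. We assume $\beta<\infty$. By analyticity of the Fourier transform, this excludes only radial patterns in the last three rows, and Gaussians in the last row. For those patterns the metric tensor is singular at every $\rho$, so the method is undefined.

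### 3.2 Upper bounds for the alignment error

Define the noise term

$$N=\min\{\rho^{\alpha}\nu_{\beta-\alpha},\ \rho^{\beta+1}\nu\}.$$

**Theorem 1.** *There are positive constants $\rho_0,c,C$, depending only on $p$ and the parametrized model, such that for $\rho\ge\rho_0$ the metric tensor is invertible on $\Lambda$ and the following hold.*

*(a) If $H\neq\{I\}$, then*

$$\|e_1\|\le C\rho^\alpha\delta^2,\qquad \|e_2\|\le C\delta\big(N+\rho^\alpha(\sigma+s)\big),\tag{2}$$

$$\|\hat\lambda_e-\lambda_o\|\le C\big(\rho^\alpha\|\lambda_o-\lambda_r\|^2+\rho^\alpha\sigma+N\big).\tag{3}$$

*(b) The term $s$ can be deleted from (2) if $\alpha=0$ and $s\le c$. It can also be deleted for rigid motions with $c_{20}\ne0$, if $\hat\lambda_o$ gives a minimizer over all of $G$.*

*(c) For translations,*

$$\|e_1\|\le C\rho^{-2}\delta^3,\qquad \|e_2\|\le C\delta\min\{\nu_0,\rho\nu\}.$$

The proof is given in Appendix A. It writes the least squares step as an integral operator on the unfiltered target, and finds the order of its kernel in $1/\rho$.

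To compare with (1), suppose that the noise is supported in the disc of radius $L\geq 1$ about the origin. Then $\nu_j\le CL^{j+1}\nu$. For a generic pattern, under the conditions of (b), the rates are as follows.

| Model | Rate stated in [1] | Theorem 1 |
|---|---|---|
| Translations | $\rho^{-1}+\nu\rho$ | $\rho^{-2}+\nu\min(\rho,L)$ |
| Rigid motions | $1+\nu\rho$ | $1+\nu\min(\rho,L)^3$ |
| Similarities | $1+(\nu+1)\rho$ | $1+\nu\min(\rho,L)^3$ |

The entry $\rho^{-1}$ is from [1, Section 7]. Thus the bound on noise amplification stops growing once the filter is as large as the frame. Moreover, the failure of scaling to commute with filtering costs only a bounded error.

### 3.3 Optimality of the exponents

**Theorem 2.** *Let the parametrization be standard, and let $\lambda_o=0$. For translations put $\alpha=-2$ and $\beta=0$. For each of the following statements, there are reference points $\lambda_r$ arbitrarily close to $0$, each with a constant $c>0$, for which the statement holds at all large $\rho$.*

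*(a) For the noiseless target $q=p$, with $\hat\lambda_o=0$, we have $\|\hat\lambda_e-\hat\lambda_o\|=\|e_1\|\ge c\rho^\alpha$.*

*(b) For all sufficiently small $\nu$, depending on $\rho$, there is a noise pattern of norm $\nu$ for which $\hat\lambda_o=0$ is a minimizer and $\|e_2\|\ge c\rho^{\beta+1}\nu$.*

Theorem 2 is proved in Appendix C. It shows that the restrictions behind the last table are needed.

First, $\alpha\ge2$ for the full affine group. So (1) fails for this model for every pattern considered here, even without noise.

Second, for rigid motions and similarities, every nonnegative even $\alpha$ occurs. Take a smooth, compactly supported pattern $p=p_0(r)+p_2(r)\cos2\varphi$ with $p_0\ge|p_2|$. Choose $p_2$ so that $\int p_2(r)r^{2b+3}dr$ vanishes for $0\le b<M$ but not for $b=M$. Then $k=2M+2$ and $\ell=\ell'=M+2$, so $\alpha=2M$.

Third, if only the $L^2$-norm of the noise is known, the generic amplification for these two models is of order $\rho^3$.

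### 3.4 Affine registration with the order of operations exchanged

Let $\tilde\lambda_e$ be the estimate obtained by linearizing $\lambda\mapsto\widehat{p_\lambda}$ in place of $\lambda\mapsto\hat p_\lambda$. That is, the reference is transformed first and filtered afterwards.

**Theorem 3.** *Let $H=GL^+(2)$. Suppose that $\kappa_3\ne0$ and that $\Sigma$ is positive definite, as it is when $p\ge0$. Then there are $\rho_0$ and $C$ such that, for $\rho\ge\rho_0$,*

$$\|\tilde\lambda_e-\lambda_o\|\le C\big(\|\lambda_o-\lambda_r\|^2+\min\{\nu_3,\rho^4\nu\}\big).\tag{4}$$

The proof is in Appendix D. Compared with (3), the factor $\rho^2$ and the bias term $\sigma$ have both disappeared.

## 4 Convergence Analysis

We now iterate the method, using each estimate as the next reference point. In [1, Corollary 1], the admissible filter sizes depend on the unknown current error, and the guaranteed basin is no larger than without filtering. Uniform error bounds allow both restrictions to be relaxed.

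**Corollary 1.** *(a) Consider rigid motions with $c_{20}\neq0$ and put $j=2$, or the method of Theorem 3 and put $j=3$. Let $C$ be the constant in (3) or (4), respectively. Suppose that the ball of radius $R\le1/(2C)$ about $\lambda_o$ lies in $\Lambda$ and contains the initial point, and that $2C\nu_j\le R$. Then, for any filter sizes at least $\rho_0$, the error after $i$ steps is at most $2^{-i}R+2C\nu_j$.*

*(b) Consider rigid motions with $c_{20}\ne0$, parametrized by angle and translation, $\lambda=(\theta,t)$. For every $T>0$ there are $\rho_1,c,C'>0$ with the following property. Let $\|t_o\|\le T$ and $\nu_2\le c$, let $\theta_o$ be arbitrary, and use any filter sizes at least $\rho_1$. Make one step from $0$, and call its translation part $t_1$. Then at least one of the three iterations started at $(0,t_1)$ and $(\pm2\pi/3,t_1)$ has error at most $C'(2^{-i}+\nu_2)$ after $i$ steps, with angles taken modulo $2\pi$.*

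The corollary is proved in Appendix E. Once the translation has been corrected, the angular error at large $\rho$ approximately follows the map $\theta\mapsto\theta-\frac12\sin2\theta$. This map does not depend on the pattern, which is why a fixed number of initial angles suffices. In the presence of noise, the guarantee is convergence to a neighborhood of $\lambda_o$.

## 5 Discussion of Related Work

The closest work is [1], from which we take the problem and the splitting of the error. Our counterexamples concern its rates (1). They do not affect its bound at a fixed scale [1, Theorem 1].

For translations, the bias of gradient-based estimators is analyzed in [5], [6]. The cubic bound in Theorem 1(c) follows quickly from a Fourier expression of the kind used in [5], and we include it to complete the classification. The effect of smoothing on conditioning is discussed in [7]. Its effect on the basin and the noise sensitivity of translation estimates is studied in [8].

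Lefébure and Cohen [9] prove multiscale convergence for translations, and for deformations under a local rigidity hypothesis. Filtering after transforming is an existing idea; see [10], [12], and the transformation-adapted kernels of [11]. Buchanan et al. [12] prove convergence for a multichannel spike model. Kruse et al. [13] analyze frequency marching on $SO(3)$, assuming concavity and a gap condition at the coarse level. These works do not give the order of the tangent distance error in $\rho$.

The grading of a Gram matrix by moment order is known from flat limits of kernel matrices [14] and from estimation at high noise [15], [16]. Our rescaling follows this idea. Alignment by complex moments is also classical [17]. What is needed in addition here is the order of the correlation between the nonlinear residual and the weakest tangent direction. This correlation determines $\alpha$.

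## 6 Conclusion

We have found the exact orders in $\rho$ of the tangent distance error for affine transformation groups. For generic patterns and localized noise, the error is bounded for translations, rigid motions and similarities. It is quadratic for the full affine group, unless the reference is filtered after it is transformed. The results concern large filters, and the constants depend on the pattern. Patterns of zero integral, and models other than the groups of Section 2, are not covered.

## A Proof of Theorem 1

### A.1 Rescaling

Put $\epsilon=1/\rho$. For $g=(A,t)$, define

$$Su(Y)=\int u(X)\phi(Y-\epsilon X)\,dX=\rho^2\hat u(\rho Y),\qquad U_gh(Y)=h\big(A^{-1}(Y-\epsilon t)\big).$$

Then $U_gU_{g'}=U_{gg'}$ and $\|Su\|\le\min\{\rho\|u\|,\|u\|_{L^1}\}$. Write $f=Sp$, $F_\lambda=U_{g_\lambda}f$ and $\phi_A=\phi\circ A^{-1}$. The rescaling sends $\hat p_\lambda$ to $F_\lambda$ and preserves least squares coefficients. From now on $\Pi_\lambda$ acts on rescaled functions.

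A *smooth family* is a $C^\infty$ map into the Schwartz space, whose arguments are $\epsilon$ near $0$, of either sign, and possibly other parameters. The Fourier transform $\mathcal Ff(\xi)=e^{-\|\xi\|^2/4}\mathcal Fp(\epsilon\xi)$ shows that $f$ is a smooth family. A smooth family that is $O(\epsilon^j)$ remains smooth after division by $\epsilon^j$. Families that are linearly independent at $\epsilon=0$ have smooth dual bases and smooth orthogonal projections.

With $\partial=\frac12(\partial_x-i\partial_y)$, the Taylor expansion of $f$ is

$$f\sim\sum_{a,b\ge0}\frac{(-\epsilon)^{a+b}c_{ab}}{a!\,b!}\,\partial^a\bar\partial^b\phi=\phi+O(\epsilon^2).\tag{5}$$

The function $\partial^a\bar\partial^b\phi$ has angular frequency $b-a$.

For $v=(B,b)$ in the Lie algebra $\mathfrak g$ of $G$, let $L_vf=-(BY+\epsilon b)\cdot\nabla f$. Let $\Omega(h)\in\mathfrak g$ minimize $\|h-L_vf\|$. The isomorphism $D(\lambda)=g_\lambda^{-1}dg_\lambda:\mathbb R^d\to\mathfrak g$ does not depend on $\epsilon$. Since $U_g$ is a multiple of an isometry,

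$$\Pi_\lambda h=D(\lambda)^{-1}\Omega(U_{g_\lambda}^{-1}h).\tag{6}$$

**Lemma 1.** *Let $V_{\epsilon,\mu}$ be a smooth family, and let $E=\langle\phi(\cdot-\epsilon X),V_{\epsilon,\mu}\rangle$. Suppose that $E=O(\epsilon^j)$ for each fixed $(\mu,X)$. Then $E$ and each of its derivatives in $(\mu,X)$ are bounded by $C|\epsilon|^j(1+\|X\|)^j$, for small $\epsilon$, all $X$, and $\mu$ in a compact set.*

*Proof.* By the Leibniz rule and Cauchy–Schwarz, $\partial_\epsilon^jE$ and its derivatives in $(\mu,X)$ are bounded by $C(1+\|X\|)^j$. The Taylor coefficients of $E$ at $\epsilon=0$ of order below $j$ vanish identically. Taylor's formula with integral remainder gives the claim. ∎

### A.2 Analysis of the least squares operator

Let $\mathfrak h_0=\mathfrak h$ if $J\notin\mathfrak h$. Otherwise let $\mathfrak h_0$ consist of the symmetric matrices in $\mathfrak h$. Choose a basis $B_3,B_4,\dots$ of $\mathfrak h_0$, and put

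$$u_1=-\partial_xf,\qquad u_2=-\partial_yf,\qquad u_i=L_{(B_i,0)}f\quad(i\ge3).$$

At $\epsilon=0$ these functions are $2x\phi$, $2y\phi$ and $2(Y^TB_iY)\phi$. They are independent, because $\mathfrak h_0$ contains no nonzero antisymmetric matrix. Let $T_\epsilon$ be their span, $P_\epsilon$ the orthogonal projection onto it, and $u^i$ the dual basis. At $\epsilon=0$ the functions $u^1,u^2$ are odd, while $U_g\phi=\phi_A$ is even. Therefore

$$\langle U_g\phi,u^i\rangle=O(\epsilon),\qquad i=1,2.\tag{7}$$

If $J\in\mathfrak h$, then $T_0$ is rotation invariant and one tangent vector remains. Put $J_\epsilon=J$ for rigid motions and similarities. For $SL(2)$ and $GL^+(2)$ put $J_\epsilon=(I+2\epsilon^2\Sigma)J$, which is traceless. Let $z=L_{(J_\epsilon,0)}f$.

**Lemma 2.** *If $J\in\mathfrak h$, then $z=O(\epsilon^\beta)$, so that $W_\epsilon=\epsilon^{-\beta}(I-P_\epsilon)z$ is a smooth family. The function $W_0$ is a nonzero polynomial times $\phi$, and its angular average is zero.*

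The lemma is proved in Appendix B. It shows that the metric is invertible for small $\epsilon\ne0$. Solving the least squares problem gives

$$\Omega(h)=\Big(\omega(h)J_\epsilon+\sum_{i\ge3}y_iB_i,\ \ \epsilon^{-1}(y_1,y_2)\Big),\qquad y_i=\langle h-\omega(h)z,u^i\rangle,\tag{8}$$

$$\omega(h)=\epsilon^{-\beta}\langle h,W_\epsilon\rangle/\|W_\epsilon\|^2.\tag{9}$$

If $J\notin\mathfrak h$, formula (8) holds with the $\omega$ terms omitted. The exception in Section 3.1 is defined by

$$\langle\phi_A,W_0\rangle=0\quad\text{for all }A\in H.\tag{10}$$

**Lemma 3.** *Let $J\in\mathfrak h$. For every $g=(A,t)\in G$, the limit $Q_A(t)=\lim_{\epsilon\to0}\epsilon^\alpha\omega(U_g\phi)$ exists and is a polynomial in $t$. Moreover, one of the following holds:*

*(i) $Q_A$ is nonconstant for some $A$ arbitrarily close to $I$;*

*(ii) $\alpha>0$, $Q_I=0$, and $Q_A$ is a nonzero constant for some $A$ arbitrarily close to $I$.*

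This lemma is also proved in Appendix B. Now let $H\ne\{I\}$. Lemmas 2 and 3, together with (7)–(9), give

$$\Omega(h)=\epsilon^{-\beta}\langle h,V_\epsilon\rangle,\qquad \Omega(U_g\phi)=O(\epsilon^{-\alpha})\quad\text{for each }g\in G,\tag{11}$$

where $V_\epsilon$ is a smooth $\mathfrak g$-valued family.

Define the kernel $K(g,X)=\Omega\big(U_g[\phi(\cdot-\epsilon X)]\big)$. Note that $\phi(\cdot-\epsilon X)=U_{(I,X)}\phi$. Lemma 1 therefore applies to the family $U_g^*V_\epsilon$ with $j=\beta-\alpha$. For $g$ in a compact set, it shows that

$$K\text{ and its derivatives in }(g,X)\text{ are }O\big(\rho^\alpha(1+\|X\|)^{\beta-\alpha}\big).\tag{12}$$

### A.3 Completion of the proof

*(a)* We have $\Omega(U_gSu)=\int u(X)K(g,X)\,dX$. With (6), (11) and (12), this yields three estimates on $\Lambda$.

1. The function $\Pi_\lambda Sn$ and its $\lambda$-derivative are $O(N)$. The first term of the minimum comes from (12). The second holds because, by (11), the operators $\Pi_\lambda$ and $\partial_\lambda\Pi_\lambda$ have norm $O(\rho^\beta)$.

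2. The function $\Phi(\lambda,\mu)=\Pi_\lambda F_\mu$ has first and second derivatives $O(\rho^\alpha)$. By the definition of $\Pi_\lambda$, we also have $\partial_\mu\Phi(\lambda,\mu)=I$ at $\mu=\lambda$.

3. The function $\Pi_\lambda(Sp_{\lambda_o}-F_{\lambda_o})$ and its $\lambda$-derivative are $O(\rho^\alpha\sigma)$. To see this, write, for $g=(A,t)$,
$$D(\lambda)\Pi_\lambda\big(S(p\circ g^{-1})-U_gf\big)=\int p(X)\big[\det A\;K(g_\lambda^{-1},g(X))-K(g_\lambda^{-1}g,X)\big]dX.$$
All absolute moments of $p$ are finite. So this expression and its $\lambda$-derivative are $O(\rho^\alpha)$-Lipschitz in $g$ on compact subsets of $G$. They vanish when $A\in H\cap SO(2)$, since rigid motions commute with the filter.

Taylor's formula and estimate 2 give the bound on $e_1$. Since $\hat\lambda_o$ is an interior minimizer,

$$e_2=(\Pi_{\lambda_r}-\Pi_{\hat\lambda_o})(Sq-F_{\hat\lambda_o}).\tag{13}$$

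Insert $Sq-F_{\hat\lambda_o}=Sn+(F_{\lambda_o}-F_{\hat\lambda_o})+(Sp_{\lambda_o}-F_{\lambda_o})$. The three estimates bound the resulting terms by $C\delta N$, $C\delta\rho^\alpha s$ and $C\delta\rho^\alpha\sigma$. This proves (2). The same estimates give (3), because

$$\hat\lambda_e-\lambda_o=\Pi_{\lambda_r}Sn+\big[\Phi(\lambda_r,\lambda_o)-\Phi(\lambda_r,\lambda_r)-(\lambda_o-\lambda_r)\big]+\Pi_{\lambda_r}(Sp_{\lambda_o}-F_{\lambda_o}).$$

*(b)* Let $\alpha=0$. The step from $\lambda_r=\hat\lambda_o$ returns $\hat\lambda_o$, so (3) gives $s\le C(s^2+\sigma+N)$. If $s\le1/(2C)$, then $s\le2C(\sigma+N)$, which proves the first claim.

In the rigid case, minimality gives $\|Sq-F_{\hat\lambda_o}\|\le\rho\nu$. Hence $\|e_2\|\le C\delta\rho^3\nu$ by (13). It remains to prove $\|e_2\|\le C\delta\nu_2$. Since $s$ is bounded, (2) allows us to assume that $\nu_2$ is small.

Then $m=\int q=1+O(\nu_2)$ is positive. Compose $g_{\lambda_o}$ with a translation of size $O(\nu_2)$ to obtain $g'$ such that $q$ and $m\,p\circ g'^{-1}$ have the same first moments. The function

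$$Sq-mU_{g'}f=Sn+F_{\lambda_o}-mU_{g'}f$$

and its first $\epsilon$-derivative vanish at $\epsilon=0$. Its second $\epsilon$-derivative has norm $O(\nu_2)$. Its own norm is therefore $O(\nu_2\epsilon^2)$.

All the functions $U_gf$ have equal norm, so $F_{\hat\lambda_o}$ is also a closest one to $Sq/m$. Hence $Sq-F_{\hat\lambda_o}=(m-1)F_{\hat\lambda_o}+O(\nu_2\epsilon^2)$. Substitute this in (13), and use estimate 2 and $\|\partial_\lambda\Pi_\lambda\|=O(\rho^2)$.

*(c)* For translations, $(\Pi_\lambda h)^i=\epsilon^{-1}\langle h,u^i(\cdot-\epsilon\lambda)\rangle$. Thus $\|\Pi_\lambda-\Pi_\mu\|\le C\|\lambda-\mu\|$. Minimality gives $\|Sq-F_{\hat\lambda_o}\|\le\|Sn\|$, so (13) yields the bound on $e_2$. With $t=\hat\lambda_o-\lambda_r$, Plancherel's theorem gives

$$e_1=\epsilon^{-1}\Big(\int\xi\xi^T|\mathcal Ff|^2d\xi\Big)^{-1}\int\xi\,\big(\sin(\epsilon\xi\cdot t)-\epsilon\xi\cdot t\big)|\mathcal Ff|^2d\xi.\tag{14}$$

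The inequality $|\sin x-x|\le|x|^3/6$ finishes the proof. ∎

## B Proofs of the Lemmas Used in Appendix A

### B.1 Proof of Lemma 2

It suffices to show that $z=\epsilon^\beta z_0+O(\epsilon^{\beta+1})$, where $z_0\notin T_0$ is a polynomial times $\phi$ with zero angular average. Indeed, $W_0=(I-P_0)z_0$, and $P_0$ commutes with rotations.

For rigid motions and similarities, the expansion of $z$ is obtained by multiplying the $(a,b)$ term of (5) by $i(a-b)$. Its first nonzero coefficient has order $k$. This coefficient is $\phi$ times a polynomial of degree $k\ge2$ with zero angular average. It does not lie in $T_0\subset\operatorname{span}(x\phi,y\phi,\|Y\|^2\phi)$.

For $SL(2)$ and $GL^+(2)$, fix $\xi$. For small $\epsilon$,

$$\mathcal Ff(\xi)=\exp\Big(-\tfrac14\xi^T(I+2\epsilon^2\Sigma)\xi+\sum_{j\ge3}(-i\epsilon)^j\kappa_j(\xi)\Big).$$

Since $J_\epsilon$ is traceless, $\mathcal Fz=(J_\epsilon^T\xi)\cdot\nabla\mathcal Ff$. This vector field annihilates the quadratic form in the exponent. Hence

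$$\mathcal Fz=-\mathcal Ff\sum_{j\ge3}(-i\epsilon)^j\big[J\xi\cdot\nabla\kappa_j-2\cdot\mathbf 1_{j\ge5}\,J\Sigma\xi\cdot\nabla\kappa_{j-2}\big].$$

The first term in the bracket vanishes exactly when $\kappa_j$ is radial. For $5\le j\le k^*$, the form $\kappa_{j-2}$ is radial. The second term is then a multiple of $\|\xi\|^{j-4}J\Sigma\xi\cdot\xi$. It vanishes exactly when $\kappa_{j-2}=0$ or $\Sigma$ is scalar.

The two terms have different degrees, so the first nonzero bracket occurs at $j=k^*$. It has degree at least $3$. Its angular average is zero, because the first term is an angular derivative and $\operatorname{tr}(J\Sigma)=0$. The Fourier transform preserves the degree of the polynomial factor and commutes with rotations. The elements of $T_0$ have degree at most $2$, so $z_0\notin T_0$. ∎

### B.2 Proof of Lemma 3

By (9), we must show that $\langle U_g\phi,W_\epsilon\rangle=O(\epsilon^{\beta-\alpha})$. Its Taylor coefficient of order $\beta-\alpha$ is then $\|W_0\|^2Q_A(t)$. This is a polynomial in $t$, because $U_g\phi=\phi_A(\cdot-\epsilon t)$.

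*Rigid motions and similarities.* Identify $t$ with a complex number, and use Hermitian inner products. Let $f^\circ$ be the angular average of $f$. Define $P_\epsilon^\circ$ as $P_\epsilon$ was defined, with $f^\circ$ in place of $f$. This projection commutes with rotations, and $P_0^\circ=P_0$.

By (5), $f-f^\circ=O(\epsilon^k)$, so $P_\epsilon-P^\circ_\epsilon=O(\epsilon^k)$. Putting $h=(I-P_\epsilon^\circ)U_g\phi$, we obtain

$$\epsilon^k\langle U_g\phi,W_\epsilon\rangle=\langle h,z\rangle+\epsilon^{2k}\langle U_g\phi,R_\epsilon\rangle,\tag{15}$$

with a smooth family $R_\epsilon$ independent of $g$. The coefficient of $\epsilon^{2k}$ in the last term does not depend on $t$.

Since $\phi_A$ is radial, the component of $h$ of frequency $-m$, for $m\ge1$, is

$$h_m=\frac{(-\epsilon t)^m}{m!}(I-P_0)\partial^m\phi_A+O(\epsilon^{m+1}).\tag{16}$$

For rigid motions and $m=1$ this leading term vanishes, and we expand further. The component of $U_g\phi$ of frequency $-1$ is $-\epsilon t\,\partial(\phi+\frac12\epsilon^2|t|^2\partial\bar\partial\phi)+O(\epsilon^4)$. Also $f^\circ=\phi+\epsilon^2c_{11}\partial\bar\partial\phi+O(\epsilon^4)$, and $I-P_\epsilon^\circ$ annihilates $\partial f^\circ$. Thus

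$$h_1=-\epsilon^3t\big(\tfrac12|t|^2-c_{11}\big)(I-P_0)\partial^2\bar\partial\phi+O(\epsilon^4).\tag{17}$$

Expand $z$ through order $2k$. A pair $a>b$ with $c_{ab}\ne0$ contributes to $\langle h,z\rangle$ the real part of a nonzero multiple of

$$\epsilon^{a+b}\langle h_{a-b},\partial^a\bar\partial^b\phi\rangle.$$

By (16) and (17), this is $O(\epsilon^{2a})$ for similarities and $O(\epsilon^{2\max(a,b+2)})$ for rigid motions. So (15) is $O(\epsilon^{2\ell})$ or $O(\epsilon^{2\ell'})$, respectively. In both cases it is $O(\epsilon^{2k-\alpha})$, as required.

We now prove (i). For similarities, take any $A\notin SO(2)$. We claim that each contribution above has a nonzero coefficient at the stated order.

- Suppose $m=a-b\ge2$. Then $P_0\partial^m\phi_A=0$. By Plancherel, $\langle\partial^m\phi_A,\partial^a\bar\partial^b\phi\rangle$ is a nonzero multiple of $\int\|\xi\|^{2a}\mathcal F\phi_A\,\mathcal F\phi\,d\xi>0$.

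- Suppose $m=1$. Then $b\ge1$, and on this frequency $P_0$ projects onto $\partial\phi$. The relevant factor is $\langle(I-P_0)\partial\psi,\partial^{b+1}\bar\partial^b\phi\rangle$, with $\psi=\phi_A$ or $\psi=\partial\bar\partial\phi$. By Plancherel, it is a nonzero multiple of the covariance of $\mathcal F\psi/\mathcal F\phi$ and $\|\xi\|^{2b}$ under the probability density proportional to $\|\xi\|^2(\mathcal F\phi)^2$. Both functions are strictly monotone in $\|\xi\|$, so this covariance is nonzero.

The pairs that contribute at the lowest order have distinct values of $m$. Their coefficients have angular frequencies $\pm m$ as functions of $t$. They cannot cancel each other, or be cancelled by the last term of (15). Hence $Q_A$ is nonconstant.

*The groups $SL(2)$ and $GL^+(2)$.* We use the following fact:

$(*)$ If $V\ne0$ is an odd polynomial times $\phi$, then $\langle\nabla\phi_A,V\rangle\ne0$ for some $A\in SL(2)$ arbitrarily close to $I$.

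Suppose not, and write $\zeta=x+iy$. Then $V$ is orthogonal to $(\zeta\phi)\circ A^{-1}$ and $(\bar\zeta\phi)\circ A^{-1}$ for all $A\in SL(2)$ near $I$. The vector fields $\zeta\bar\partial$ and $\bar\zeta\partial$ lie in the complexified Lie algebra of $SL(2)$. By repeated differentiation at $I$, the function $V$ is orthogonal to the images of $\zeta\phi$ and $\bar\zeta\phi$ under all products of these fields.

On a polynomial times $\phi$, the two fields multiply the leading form by $-\zeta^2$ and $-\bar\zeta^2$. Every monomial of odd degree thus occurs as a leading form. By induction on the degree, $V$ is orthogonal to all odd polynomials times $\phi$. This gives $V=0$ and proves $(*)$.

The reflection $Y\mapsto-Y$ turns $f$, $T_\epsilon$, $z$ and $U_g\phi$ into the same objects at $-\epsilon$. Therefore $W_0$ has the parity of $\beta$, and so does $\langle U_g\phi,W_\epsilon\rangle$ as a function of $\epsilon$. There are three cases.

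- *$\beta$ is odd.* The inner product is $O(\epsilon)$, and $\beta-\alpha=1$. Its coefficient of order one has linear part $-t\cdot\langle\nabla\phi_A,W_0\rangle$. So $(*)$ gives (i).

- *$\beta$ is even and (10) fails.* Here $\alpha=\beta$ and $Q_A=\langle\phi_A,W_0\rangle/\|W_0\|^2$. This is a nonzero real analytic function on the connected group $H$. It vanishes at $I$, since $W_0$ has zero angular average. So (ii) holds.

- *$\beta$ is even and (10) holds.* For $GL^+(2)$, differentiation in $(AA^T)^{-1}$ would make $W_0$ orthogonal to all even polynomials times $\phi$, which is impossible. So $H=SL(2)$ and $\beta-\alpha=2$. The inner product is even in $\epsilon$ and vanishes at $0$, hence is $O(\epsilon^2)$. Its coefficient of order two has quadratic part $\frac12\langle(t\cdot\nabla)^2\phi_A,W_0\rangle$. Integrating by parts and applying $(*)$ to $\partial_xW_0$ gives (i). ∎

## C Proof of Theorem 2

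*(a)* For translations, the normalized density $|\mathcal Ff|^2$ tends to the standard Gaussian density, with all its moments. So (14) gives $\rho^2e_1\to-\frac12\|t\|^2t$, where $t=-\lambda_r$.

For the other models, write $g=(A,t)=g_{\lambda_r}^{-1}$. By (6),

$$D(\lambda_r)e_1=\Omega(U_gf-f)+D(\lambda_r)\lambda_r.\tag{18}$$

In a standard parametrization, the translation part of $D(\lambda_r)\lambda_r$ is $-t$, and its matrix part does not depend on $t$.

Suppose $J\notin\mathfrak h$. Choose $A\in H\setminus SO(2)$ near $I$. By (5) and (8), the translation part of (18) tends to $(M-I)t$, where

$$M=\frac{\int\nabla\phi\,\nabla\phi_A^T}{\|\partial_x\phi\|^2}=\frac{\det A}{\sqrt{\det\Gamma}}\,\Gamma^{-1},\qquad \Gamma=\tfrac12(I+AA^T).$$

If $s_1,s_2$ are the eigenvalues of $AA^T$, then $\det M=\prod_i4s_i/(1+s_i)^2<1$. So $M\ne I$, and the limit is nonzero for some arbitrarily small $t$.

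Suppose $J\in\mathfrak h$. The antisymmetric part of the matrix in (8) is $(1+O(\epsilon^2))\omega(h)J$. By (12) and dominated convergence,

$$\epsilon^\alpha\omega(U_gf-f)\longrightarrow\int p(X)\big[Q_A(AX+t)-Q_I(X)\big]dX.$$

In case (i) of Lemma 3, this limit is a nonconstant polynomial in $t$. Indeed, $\int p=1$, so it has the same leading form as $Q_A$. The last term of (18) changes the antisymmetric part only by a constant. Hence $\epsilon^\alpha$ times the antisymmetric part of (18) has a nonzero limit for some arbitrarily small $t$.

In case (ii), the limit is a nonzero constant. The last term of (18) is then negligible, because $\alpha>0$. This proves (a).

*(b)* Let $\mathcal T_\epsilon$ be the full tangent space at $f$. It equals $T_\epsilon$ or $T_\epsilon\oplus\mathbb RW_\epsilon$, and extends smoothly to $\epsilon=0$. We choose $g=g_{\lambda_r}$ and a smooth family $v_\epsilon$ with $v_0\notin\mathcal T_0$, as follows.

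- If $J\in\mathfrak h$, take a small nonzero rotation $g$ and $v_\epsilon=U_gW_\epsilon$. Then $v_0\perp T_0$ and $\|v_0\|=\|W_0\|$. Also $v_0\ne\pm W_0$, since $W_0$ is not radial.
- If $J\notin\mathfrak h$ and $H\ne\{I\}$, take $g=(A,0)$ with $A\notin SO(2)$, and $v_\epsilon=U_gu^1$. Then $v_0$ is a nonzero polynomial times $\phi_A$, so it is not a polynomial times $\phi$.
- For translations, take $t\ne0$ and $v_\epsilon=\epsilon^{-1}(U_gu^1-u^1)$. Then $v_0$ is even and nonzero, while $\mathcal T_0$ consists of odd functions.

In each case, (6), (8) and (9) give $\|\Pi_{\lambda_r}h\|\ge c\rho^\beta|\langle h,v_\epsilon\rangle|$ for all $h\perp\mathcal T_\epsilon$.

Let $\psi$ be the component of $\phi*v_\epsilon$ orthogonal to $\phi*\mathcal T_\epsilon$. Convolution with $\phi$ is injective, so $\|\psi\|$ has a positive limit as $\epsilon\to0$. Put $n(X)=\tau\epsilon^2\psi(\epsilon X)$, with $\tau>0$, and $h=\phi*\psi$. Then

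$$Sn=\tau h\perp\mathcal T_\epsilon,\qquad \nu=\tau\epsilon\|\psi\|,\qquad \langle Sn,v_\epsilon\rangle=\tau\|\psi\|^2.$$

Consequently $\|\Pi_{\lambda_r}Sn\|\ge c\rho^{\beta+1}\nu$.

It remains to show that $0$ is a minimizer for small $\tau$, since then $e_2=\Pi_{\lambda_r}Sn$. For fixed $\rho$, we claim that

$$|\langle h,F_\lambda-f\rangle|\le C_\rho\|F_\lambda-f\|^2\quad\text{on }\Lambda.$$

Near any point where $F_\lambda=f$, we can write $F_\lambda=U_{g'}f$ with $g'$ near the identity. There the claim follows from $h\perp\mathcal T_\epsilon$, Taylor's formula and the invertibility of the metric. Elsewhere it follows by compactness. Expanding $\|f+\tau h-F_\lambda\|^2$ now shows that $0$ is a minimizer when $2C_\rho\tau\le1$. ∎

## D Proof of Theorem 3

For $v=(B,b)$, the distribution $\dot p_v=-(BX+b)\cdot\nabla p$ has integral $\operatorname{tr}B$ and first moment $b$. If both vanish, its second moment is $B\Sigma+\Sigma B^T$. This vanishes only for $B\in\mathbb RJ\Sigma^{-1}$.

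The matrix $J\Sigma^{-1}$ generates a circle group containing $-I$. A nonzero cubic form is not invariant under this group. So for $v=(J\Sigma^{-1},0)$, the third moment of $\dot p_v$ is nonzero.

Hence $\mathfrak g$ has a basis $v_1,\dots,v_6$ for which the first nonzero moments of $\dot p_{v_i}$ have orders $o_i=0,1,1,2,2,3$, and these moments are independent within each order. Affine changes of variables preserve this property. The smooth families

$$\epsilon^{-o_i}S(\dot p_{v_i}\circ g_\lambda^{-1})$$

are therefore independent at $\epsilon=0$, for every $\lambda$. For $\epsilon\ne0$ they span the tangent space of $\lambda\mapsto Sp_\lambda$. The coefficient map of this manifold thus has the form $\tilde\Pi_\lambda h=\epsilon^{-3}\langle h,V_{\epsilon,\lambda}\rangle$, with $V$ smooth.

Fix $(\lambda,X)$, and put $\tilde K(\lambda,X)=\tilde\Pi_\lambda\phi(\cdot-\epsilon X)$. There is $y\in\mathbb R^6$, independent of $\epsilon$, such that $\sum y_i\partial_ip_\lambda$ has integral $1$ and first moment $X$. Then

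$$\phi(\cdot-\epsilon X)-\sum y_i\partial_iSp_\lambda=O(\epsilon^2),$$

so $\tilde K=y+O(\epsilon^{-1})$. The reflection $Y\mapsto-Y$ shows that $\tilde K$ is even in $\epsilon$. Since $\epsilon^3\tilde K$ is smooth, it follows that $\tilde K=O(1)$.

By Lemma 1, $\tilde K$ and its derivatives are $O((1+\|X\|)^3)$. Together with $\|\tilde\Pi_\lambda\|=O(\rho^3)$, this gives $\|\tilde\Pi_\lambda Sn\|\le C\min\{\nu_3,\rho^4\nu\}$. Moreover,

$$\tilde\Pi_\lambda Sp_\mu=\det A_\mu\int p(X)\tilde K(\lambda,g_\mu(X))\,dX$$

has uniformly bounded second derivatives in $\mu$. Its first derivative at $\mu=\lambda$ is $I$. Taylor's formula gives (4). ∎

## E Proof of Corollary 1

*(a)* Let $d_i$ be the error after $i$ steps. If $d_i\le R$, then (3) or (4) gives

$$d_{i+1}\le C(d_i^2+\nu_j)\le d_i/2+C\nu_j\le R.$$

The claim follows by induction.

*(b)* Take $\Lambda=[-2\pi,2\pi]\times\{\|t\|\le T+1\}$ and $\theta_o\in[-\pi,\pi]$. Let $g=g_{\lambda_r}^{-1}g_{\lambda_o}$ have angle $\theta$ and translation $t\in\mathbb C$. Then $\theta$ and $|t|$ are the current angular and translation errors. Applying the expansion (5) to $p\circ g^{-1}$ gives, uniformly on compact sets,

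$$U_gf-f=L_{(0,t)}f+\epsilon^2\operatorname{Re}\big[(c_{20}(e^{2i\theta}-1)+t^2)\partial^2\phi\big]+\epsilon^2|t|^2\partial\bar\partial\phi+O(\epsilon^3).$$

Here $W_0=\operatorname{Re}(2ic_{20}\partial^2\phi)$. By (8) and (9), the translation part of $\Omega(U_gf-f)$ is $t+O(\epsilon)$, and

$$\omega(U_gf-f)=\tfrac12\sin2\theta+\tfrac12\operatorname{Im}(t^2/c_{20})+O(\epsilon).$$

The noise changes the step by $O(\nu_2)$, by estimate 1 of Appendix A.3. With $\eta=\rho_1^{-1}+c$, the errors after one step therefore satisfy

$$|t^+|\le C\eta,\qquad |\theta^+|\le|\theta-\tfrac12\sin2\theta|+C(|t|^2+\eta).$$

The preliminary step gives $|t|\le C\eta$. One of the three initial angles has $|\theta|\le\pi/3$, and on this interval $|\theta-\frac12\sin2\theta|\le0.6|\theta|$. For small $\eta$, this run stays in $\Lambda$ and keeps $|\theta|\le\pi/3$ and $|t|\le C\eta$. Its error after $i$ steps is at most $0.6^i\pi/3+O(\eta)$.

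Fix $R\le1$ as in (a), and choose $\eta$ small in terms of $R$. The run enters the ball of radius $R$ about $\lambda_o$ after a bounded number of steps. Part (a) then applies. ∎
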